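# A SHORT CONVERGENCE PROOF FOR ROBUST PEAK-COST CONSTRAINED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the convergence theorem of Anonymous (2026) for robust reinforcement learning under a peak-cost constraint. It states that, under nondegeneracy and coverage conditions, proximal iterations on a max-type surrogate find an $\epsilon$-optimal, $\mathcal O(\epsilon)$-feasible policy in $\mathcal O(\epsilon^{-3})$ steps from a feasible start and $\mathcal O(\epsilon^{-4})$ steps from any start. We give a short, elementary proof with the same hypotheses and constants. We mix the occupancy of an iterate with a small multiple of the optimal occupancy, in one active branch of the surrogate, and use the resulting policy as a competitor in the proximal step. This bounds the optimality gap by the step length directly. The argument needs no performance difference lemma, policy gradient formula or gradient domination lemma.

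## 1 INTRODUCTION

In many control tasks one severe violation is already a failure, so a budget on accumulated cost does not capture safety. Reachability-constrained reinforcement learning bounds a peak-cost value instead (Yu et al., 2022), and its robust version imposes the bound for every model in an uncertainty set. This problem can have a duality gap, which led Mukhopadhyay et al. (2026) to minimize the larger of the scaled objective and the constraint violation.

Anonymous (2026), called *the source* below, proved the first convergence guarantees for this surrogate. Its Theorem 2 gives safety and stationarity. Its main result, Theorem 3, gives global optimality. The proof first writes the surrogate as a maximum of smooth *branches*, by comparing monotone contractions. It then derives a performance difference identity and a policy gradient formula for each branch, and combines them into gradient domination by the Frank–Wolfe gap. Finally, it bounds that gap through Danskin's theorem.

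There is a more direct route. The peak-cost value is nonlinear in the usual occupancy measure, but each branch is affine in *its own* occupancy measure. At a nondegenerate policy, one branch describes the surrogate to first order. We can therefore argue as for a convex function: move slightly toward the optimum, and compare the gain with the proximal penalty.

**Our contributions.**

- We prove Theorems 2 and 3 of the source in full, for an arbitrary compact uncertainty set and with nondegeneracy required at only one iterate.
- One explicit comparison policy (Lemma 2) replaces the performance difference identity, the gradient formula, the Frank–Wolfe gap and gradient domination. No derivative is computed, and the only analysis used is compactness and the mean value theorem.
- We obtain the branch representation by multiplying one inequality by an occupancy vector (Lemma 1), with no iteration of operators.

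## 2 RELATED WORK

**Peak-Cost Constraints.** The discounted peak recursion comes from Fisac et al. (2019), and the constrained formulation from Yu et al. (2022). Mukhopadhyay et al. (2026) adapted the surrogate of Ganguly et al. (2026) to this setting without a convergence analysis. The branches, both regularity conditions and both theorems below belong to the source, whose proof is the only earlier one we know. We keep its standard telescoping argument.

**Gradient Domination.** The source follows the approach of Agarwal et al. (2020), which rests on the performance difference lemma of Kakade & Langford (2002). Kitamura et al. (2026) use that lemma and Danskin's theorem to prove subgradient dominance for additive robust MDPs with a fully supported initial distribution, for instance when the worst-case kernel is unique. They also show that it can fail with just two kernels.

**Occupancy Measures and Hidden Convexity.** It is classical that a mixture of occupancy measures is realized by a stationary policy (Puterman, 1994; Altman, 1999). We borrow the idea of testing an update against such a mixture from Zhang et al. (2020), whose tabular bound also involves a mismatch coefficient. Fatkhullin et al. (2024; 2025) develop it for general hidden convex problems, including proximal methods. Those results require one change of variables that convexifies the whole problem. They do not apply here, because the occupancy map depends on the branch and need not be invertible. Our observation is that a single curve in a single branch suffices.

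## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Robust Peak-Cost Problem.** Consider states $\mathcal S$, actions $\mathcal A$, a reward $r$, a cost $c$, a discount $\gamma\in(0,1)$, an initial distribution $d_0$ and a set $\mathcal S_0$ of initial states. Put $H=(1-\gamma)^{-1}$.

**Assumption 1.** *The sets $\mathcal S,\mathcal A$ are finite, $c$ and $-r$ take values in $[0,1]$, and the set $\mathcal P$ of transition kernels is compact.*

The policy set $\Pi=\Delta(\mathcal A)^{\mathcal S}$ carries the Euclidean norm and has diameter at most $D=\sqrt{2|\mathcal S|}$. Let $J_r^P(\pi)$ be the expected discounted sum of $-r$ from $d_0$. The peak-cost value $V=V^{\pi,P}_{c,\mathrm{peak}}$ solves

$$V(s)=\sum_a\pi(a\mid s)\Big[(1-\gamma)c(s,a)+\gamma\max\{c(s,a),(PV)(s,a)\}\Big],\tag{1}$$

where $(PV)(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$. The right side is a $\gamma$-contraction that preserves $[0,1]^{\mathcal S}$, so $V$ is unique and lies in that cube. Define

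$$J(\pi)=\max_{P\in\mathcal P}J_r^P(\pi)\in[0,H],\qquad W(\pi)=\max_{P\in\mathcal P,\,s_0\in\mathcal S_0}V^{\pi,P}_{c,\mathrm{peak}}(s_0)\in[0,1].$$

A policy is *feasible* if $W(\pi)\le b$. As in the source, feasible policies are assumed to exist, and $\pi^\star$ minimizes $J$ among them.

**Surrogate and Iteration.** From any $\pi^0\in\Pi$, the method runs

$$\pi^{t+1}\in\arg\min_{\pi\in\Pi}\Big\{F(\pi)+\frac{\|\pi-\pi^t\|^2}{2\mu}\Big\},\qquad F=\max\{J/\beta,\ W-b\}.\tag{2}$$

We write $\Delta_0=F(\pi^0)$. The threshold $b$ is subtracted once, as in Appendix D of the source.

**Branches.** A branch $j$ consists of a cost $g(s,a)$, a kernel $K(s'\mid s,a)$, an initial row vector $\nu$ and an offset $b_j$. The set $\mathcal J$ of branches has two kinds of element, where $P\in\mathcal P$, $\sigma\in\{0,1\}^{\mathcal S\times\mathcal A}$ and $s_0\in\mathcal S_0$:

| Branch $j$ | $g$ | $K$ | $\nu$ | $b_j$ |
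|---|---|---|---|---|
| reward, $j=P$ | $-r/\beta$ | $\gamma P$ | $d_0$ | $0$ |
| peak, $j=(P,\sigma,s_0)$ | $(1-\gamma\sigma)c$ | $\gamma\sigma P$ | $\delta_{s_0}$ | $b$ |

With $g_\pi(s)=\sum_a\pi(a\mid s)g(s,a)$ and $K_\pi(s,s')=\sum_a\pi(a\mid s)K(s'\mid s,a)$, the occupancy and value of the branch are

$$d_{\pi,j}=\nu(I-K_\pi)^{-1},\qquad \psi_j(\pi)=d_{\pi,j}\,g_\pi-b_j.\tag{3}$$

**Definition 1** (Nondegeneracy)**.** *Branch $j$ is* active *at $\pi$ if $\psi_j(\pi)=F(\pi)$. The policy $\pi$ is* nondegenerate *if its active branches all have the same gradient $\nabla\psi_j(\pi)$.*

**Definition 2** (Coverage)**.** *Let $C_j(\pi)$ be the least $\kappa\ge0$ with $d_{\pi^\star,j}\le\kappa\,d_{\pi,j}$ entrywise, or $\infty$ if there is none. The mismatch coefficient is*

$$C=\sup_{\pi\ \mathrm{nondegenerate}}\ \ \inf_{j\ \mathrm{active\ at}\ \pi}C_j(\pi).$$

## 4 CONVERGENCE GUARANTEES

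Both theorems are under Assumption 1, with $\beta\ge1$, $\omega=2\gamma|\mathcal A|H^3$ and $\mu=1/(2\omega)$.

**Theorem 1** (Safety and stationarity; Theorem 2 of the source)**.** *Every iterate satisfies $(W(\pi^t)-b)_+\le\Delta_0$ and $J(\pi^t)\le\beta\Delta_0$. For each $T\ge1$,*

$$\min_{0\le t<T}\|\pi^{t+1}-\pi^t\|\le2\mu\sqrt{\omega\Delta_0/T}.\tag{4}$$

*A feasible start has $\Delta_0=J(\pi^0)/\beta$. With $\beta=H/\epsilon$, all its iterates therefore violate the constraint by at most $\epsilon$, and a step of length at most $\epsilon$ occurs within $\mathcal O(\epsilon^{-1})$ iterations. From any start, such a step occurs within $\mathcal O(\epsilon^{-2})$ iterations.*

**Theorem 2** (Global optimality; Theorem 3 of the source)**.** *Suppose that $C<\infty$ and that $\pi^{\bar t+1}$ is nondegenerate, where $\bar t$ is a minimizing index in (4). Put $E_T=2C\sqrt{2|\mathcal S|\omega\Delta_0/T}$. Then for all $t\ge\bar t+1$,*

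$$J(\pi^t)\le J(\pi^\star)+\beta E_T,\qquad (W(\pi^t)-b)_+\le\min\{\Delta_0,\ J(\pi^\star)/\beta+E_T\}.\tag{5}$$

*This includes $\pi^T$, which has the smallest value of $F$ among $\pi^0,\dots,\pi^T$. If $\epsilon\in(0,H]$ and $\beta=H/\epsilon$, then $\pi^T$ is $\epsilon$-optimal with violation at most $2\epsilon$ whenever*

$$T\ge16\gamma C^2|\mathcal S||\mathcal A|H^5\,\Delta_0\,\epsilon^{-4}.\tag{6}$$

*Here $\Delta_0\le\epsilon$ for a feasible start, and $\Delta_0\le\max\{\epsilon,1\}$ for any start. The respective iteration counts, as $\epsilon\to0$, are $\mathcal O(\gamma C^2|\mathcal S||\mathcal A|H^5\epsilon^{-3})$ and $\mathcal O(\gamma C^2|\mathcal S||\mathcal A|H^5\epsilon^{-4})$.*

The mechanism is as follows. Suppose that the last step had length $\ell$ and left a gap $\delta=F(\pi^{t+1})-F(\pi^\star)$. Mixing in the optimal occupancy with a small weight $\tau$ moves the policy by at most $\tau CD$. To first order, this lowers $F$ by at least $\tau\delta$ and raises the proximal penalty by at most $\tau CD\ell/\mu$. The iterate was a minimizer, so $\delta\le CD\ell/\mu$. Appendix A gives the complete proofs.

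## 5 CONCLUSION AND FUTURE WORK

The global guarantee for the peak-cost surrogate follows from one comparison in the proximal subproblem. Coverage keeps the comparison policy close to the iterate, and nondegeneracy transfers its improvement from one branch to the surrogate. Like the source, we make no optimality claim at degenerate points. The negative results of Kitamura et al. (2026) suggest that an extension to such points will require further structure.

## A PROOFS OF THE CONVERGENCE RESULTS

### A.1 Two facts about branches

For $\pi\in\Pi$, the matrix $K_\pi$ is nonnegative with row sums at most $\gamma$. Hence $d_{\pi,j}=\nu\sum_{n\ge0}K_\pi^n$ is nonnegative, and it is the unique solution of the flow equation

$$d(I-K_\pi)=\nu.\tag{7}$$

The set $\mathcal J$ is a finite disjoint union of copies of $\mathcal P$, so it is compact. On each copy, (3) is a rational function of $(P,\pi)$ with nonvanishing denominator $\det(I-K_\pi)$. Thus $\psi_j(\pi)$ and $\nabla\psi_j(\pi)$ are jointly continuous on $\mathcal J\times\Pi$.

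### A.2 Structure of the peak-cost value

**Lemma 1** (Branch representation)**.** *$F=\max_{j\in\mathcal J}\psi_j$ on $\Pi$.*

*Proof.* We use the usual verification argument of dynamic programming. Fix $\pi,P,s_0$ and let $V$ solve (1). For a peak branch $j=(P,\sigma,s_0)$, at every $(s,a)$,

$$(1-\gamma)c+\gamma\max\{c,PV\}\ \ge\ (1-\gamma\sigma)c+\gamma\sigma PV.$$

Averaging over actions gives $(I-K_\pi)V\ge g_\pi$. Multiplying by $d_{\pi,j}\ge0$ and using (7) gives $V(s_0)\ge\psi_j(\pi)+b$. All three inequalities are equalities for $\sigma=\mathbf 1\{PV\ge c\}$. So the peak branches have maximum $W-b$. The reward branches have maximum $J/\beta$ by definition. □

In particular $F$ is lower semicontinuous, so the minimum in (2) is attained.

### A.3 Occupancy mixing and the proximal step

**Lemma 2** (Comparison policy)**.** *Let $\pi\in\Pi$ and $j\in\mathcal J$ satisfy $\kappa:=C_j(\pi)<\infty$. For each $\tau>0$ there is $p_\tau\in\Pi$ with*

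$$\|p_\tau-\pi\|\le\tau\kappa D,\qquad \psi_j(p_\tau)=\frac{\psi_j(\pi)+\tau\psi_j(\pi^\star)}{1+\tau}.$$

*Proof.* Write $d=d_{\pi,j}$ and $e=d_{\pi^\star,j}$. With the convention $0/0=0$, set

$$p_\tau(\cdot\mid s)=\pi(\cdot\mid s)+\frac{\tau e(s)}{d(s)+\tau e(s)}\big(\pi^\star(\cdot\mid s)-\pi(\cdot\mid s)\big).$$

The fraction lies in $[0,1]$, so $p_\tau\in\Pi$. It is also at most $\tau\kappa$, because $e\le\kappa d$, and this gives the distance bound. By construction,

$$\big(d(s)+\tau e(s)\big)\,p_\tau(a\mid s)=d(s)\,\pi(a\mid s)+\tau e(s)\,\pi^\star(a\mid s).\tag{8}$$

Summing (8) against $K(\cdot\mid s,a)$ shows that

$$(d+\tau e)(I-K_{p_\tau})=d(I-K_\pi)+\tau e(I-K_{\pi^\star})=(1+\tau)\nu.$$

By uniqueness in (7), $d_{p_\tau,j}=(d+\tau e)/(1+\tau)$. Summing (8) against $g(s,a)$ now gives the formula for $\psi_j(p_\tau)$. □

**Lemma 3** (The step length bounds the gap)**.** *If $C<\infty$ and $\pi^{t+1}$ is nondegenerate, then*

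$$F(\pi^{t+1})-F(\pi^\star)\le\frac{CD}{\mu}\,\|\pi^{t+1}-\pi^t\|.$$

*Proof.* Write $\pi=\pi^{t+1}$, $\ell=\|\pi-\pi^t\|$ and $\delta=F(\pi)-F(\pi^\star)$. Take any $j$ active at $\pi$ with $\kappa=C_j(\pi)<\infty$, and let $p_\tau$ be as in Lemma 2. Since $\psi_j(\pi)=F(\pi)$ and $\psi_j(\pi^\star)\le F(\pi^\star)$,

$$\psi_j(p_\tau)\le F(\pi)-\frac{\tau\delta}{1+\tau}.\tag{9}$$

To pass from $\psi_j$ to $F$, we use the subsequence argument familiar from Danskin (1967). Choose $i_\tau$ active at $p_\tau$, and restrict to a sequence $\tau\downarrow0$ along which $i_\tau$ converges to some $i\in\mathcal J$. Passing to the limit in $\psi_{i_\tau}(p_\tau)\ge\psi_j(p_\tau)$ shows that $i$ is active at $\pi$. Nondegeneracy then gives $\nabla\psi_i(\pi)=\nabla\psi_j(\pi)$. The function $\psi_{i_\tau}-\psi_j$ is nonpositive at $\pi$, so the mean value theorem yields a point $\xi_\tau$ between $\pi$ and $p_\tau$ with

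$$F(p_\tau)-\psi_j(p_\tau)\le\big\langle\nabla\psi_{i_\tau}(\xi_\tau)-\nabla\psi_j(\xi_\tau),\ p_\tau-\pi\big\rangle=o(\tau).\tag{10}$$

Indeed, the first factor tends to zero by joint continuity, and the second is $\mathcal O(\tau)$.

Finally, $p_\tau$ is a competitor in (2), and $\|p_\tau-\pi^t\|\le\ell+\tau\kappa D$. Therefore

$$F(\pi)\le F(p_\tau)+\frac{(\ell+\tau\kappa D)^2-\ell^2}{2\mu}.\tag{11}$$

Add (9)–(11), divide by $\tau$ and let $\tau\downarrow0$ along the sequence. This gives $\delta\le\kappa D\ell/\mu$. The infimum of $\kappa$ over active $j$ is at most $C$. □

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Using $\pi^t$ as a competitor in (2) gives

$$F(\pi^{t+1})+\frac{\|\pi^{t+1}-\pi^t\|^2}{2\mu}\le F(\pi^t).$$

So $F(\pi^t)$ is nonincreasing and lies in $[0,\Delta_0]$, which gives the bounds on $J$ and $W$. Summing over $t<T$ shows that the shortest step has length at most

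$$\sqrt{2\mu\Delta_0/T}=2\mu\sqrt{\omega\Delta_0/T}.$$

This is (4), and it is at most $\epsilon$ once $T\ge2\mu\Delta_0\epsilon^{-2}$.

It remains to bound $\Delta_0$. A feasible start has $W(\pi^0)-b\le0\le J(\pi^0)$, so $\Delta_0=J(\pi^0)/\beta\le H/\beta$. For any start, $W\le1$ and $b\ge W(\pi^\star)\ge0$ give $\Delta_0\le\max\{H/\beta,1\}$. Substituting $\beta=H/\epsilon$ proves the remaining claims. □

*Proof of Theorem 2.* Since $\pi^\star$ is feasible, $F(\pi^\star)=J(\pi^\star)/\beta$. For $t\ge\bar t+1$, monotonicity, Lemma 3 and (4) give

$$F(\pi^t)\le F(\pi^{\bar t+1})\le F(\pi^\star)+2CD\sqrt{\omega\Delta_0/T}=J(\pi^\star)/\beta+E_T.$$

Both $J(\pi^t)/\beta$ and $(W(\pi^t)-b)_+$ are at most $F(\pi^t)$, which is also at most $\Delta_0$. This proves (5). Monotonicity also shows that $\pi^T$ is the best iterate.

For $\beta=H/\epsilon$ we have

$$(\beta E_T)^2=\frac{16\gamma C^2|\mathcal S||\mathcal A|H^5\Delta_0}{\epsilon^2\,T},$$

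so (6) says exactly that $\beta E_T\le\epsilon$. The violation in (5) is then at most $H/\beta+\epsilon/\beta\le2\epsilon$. The bounds on $\Delta_0$ from the previous proof give the two iteration counts. □

**Remark 1** (Role of the step size)**.** *The proofs work for every $\mu>0$, with $\sqrt{2\mu\Delta_0/T}$ on the right of (4) and $E_T=2C\sqrt{|\mathcal S|\Delta_0/(\mu T)}$. The source chooses $\mu=1/(2\omega)$ because its weak convexity estimate then makes each subproblem strongly convex. That estimate matters for computing the iterates, but neither its proof of the two theorems nor ours depends on it.*
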